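# A short Fourier proof of the Heaviside representation theorem

Claude

*Autonomous unpublished manuscript*

**Key words** Feedforward neural network, Heaviside function, plane wave, integral formula, iterated Laplacian, Fourier inversion, function of controlled decay

**MSC (2020)** Primary: 26B40; Secondary: 42B10, 44A12, 68T07

Kainen, Kůrková and Vogt expressed every function of controlled decay on $\mathbb R^d$ as an integral of characteristic functions of half-spaces against an explicit weight. We give a short proof of their theorem, with the same weight, in which odd and even dimensions differ essentially in one integral of a single variable. With $k$ the least even integer greater than $d$, the proof needs only that $f$ is $C^k$, that $f$ tends to zero at infinity, and that $\Delta^{k/2}f$ has a finite absolute moment of some order greater than $k-d$. Under these hypotheses the formula converges absolutely in every dimension.

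## 1 Introduction

A formula

$$f(\mathbf x)=\int_{S^{d-1}\times\mathbb R} w(\mathbf e,b)\,\vartheta(\mathbf e\cdot\mathbf x+b)\,d\mathbf e\,db, \tag{1.1}$$

with $\vartheta$ the Heaviside function, describes $f$ as the output of a neural network that has one hidden unit for each half-space. Bounds on the weight $w$ lead to rates of approximation by networks with finitely many units (see Barron [1] and Kůrková, Kainen and Kreinovich [9]).

Carroll and Dickinson [2] and Ito [6] obtained such formulas from the Radon transform, for smooth functions with compact support and with rapid decay, respectively. Compactly supported functions of finite smoothness in odd dimensions were treated in [9]. Kainen, Kůrková and Vogt [8], continuing [7], proved (1.1) in all dimensions for functions of *controlled decay*. These may decrease as slowly as $\|\mathbf x\|^{-\epsilon}$, so their Radon transforms need not exist. The proof in [8] constructs Green's functions for iterated Laplacians and decomposes them into plane waves, once for each parity of $d$. In even dimensions it first obtains a different weight, and a further chain of estimates converts that weight into the stated one.

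This paper gives a direct proof. A change of scale shows that the relevant iterated Laplacian of $f$ has vanishing moments of low order. It follows that $f$ is an absolutely convergent Fourier integral, and that the radial part of this integral is a primitive of the weight with respect to $b$. Formula (1.1) then reduces to Fourier inversion in polar coordinates. The use of Fourier inversion in this subject is well established, and the closest arguments, including that of He and Tian [4], are discussed in Section 8.

Section 2 fixes notation and Section 3 lists the textbook facts that are used. The theorem is stated in Section 4 and illustrated for $d=1$ in Section 5. Section 6 contains three lemmas and Section 7 completes the proof. Section 8 gives a refinement and the relation to earlier work, and Section 9 is a short discussion.

## 2 Heaviside networks

Let $d\ge1$. We write $\|\cdot\|$ for the Euclidean norm and $d\mathbf e$ for surface measure on the unit sphere $S^{d-1}$, which is counting measure when $d=1$. The Heaviside function $\vartheta$ equals $1$ on $[0,\infty)$ and $0$ elsewhere. The unit with direction $\mathbf e\in S^{d-1}$ and bias $b\in\mathbb R$ computes $\vartheta(\mathbf e\cdot\mathbf x+b)$. The opposite closed half-space is

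$$H^-_{\mathbf e,b}=\{\mathbf y\in\mathbb R^d:\mathbf e\cdot\mathbf y+b\le0\}.$$

Throughout,

$$n=\begin{cases}1,& d\text{ odd},\\ 2,& d\text{ even},\end{cases}\qquad k=d+n,\qquad L=(-\Delta)^{k/2}.$$

Since $k$ is even, $L$ is a differential operator. Integrals without a stated domain are over $\mathbb R^d$.

## 3 Fourier transforms and harmonic functions

For integrable $v$, put $\hat v(\xi)=\int v(\mathbf y)e^{-i\xi\cdot\mathbf y}\,d\mathbf y$. We use three standard facts [11, Chapters I and II].

* **Fourier inversion.** If $v$ is continuous and both $v$ and $\hat v$ are integrable, then $v(\mathbf x)=(2\pi)^{-d}\int\hat v(\xi)e^{i\xi\cdot\mathbf x}\,d\xi$ for all $\mathbf x$.
* **The Riemann–Lebesgue lemma.** The Fourier transform of an integrable function is continuous and tends to $0$ at infinity.
* **The maximum principle.** A harmonic function on $\mathbb R^d$ that tends to $0$ at infinity is identically $0$.

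We also use the value $\int_0^\infty(1-\cos s)s^{-2}\,ds=\pi/2$ and the inequality

$$\Big|e^{is}-\sum_{j=0}^n\frac{(is)^j}{j!}\Big|\le2|s|^{n+\delta}\qquad(s\in\mathbb R,\ 0<\delta<1). \tag{3.1}$$

The latter holds because Taylor's formula bounds the left side by both $2|s|^n$ and $|s|^{n+1}$.

## 4 The Representation Theorem

A function $f:\mathbb R^d\to\mathbb R$ is *of controlled decay* [8] if it is $C^k$ and there are $C,\epsilon>0$ such that

$$|\partial^\gamma f(\mathbf y)|\le C(1+\|\mathbf y\|)^{-|\gamma|-\epsilon}\qquad\text{for all }\mathbf y\text{ and all }|\gamma|\le k.$$

We need only the following consequence.

**(H)** *The real function $f$ is $C^k$, it tends to $0$ at infinity, and for some $\delta\in(0,1)$*

$$M:=\int(1+\|\mathbf y\|)^{n+\delta}\,|Lf(\mathbf y)|\,d\mathbf y<\infty.$$

Controlled decay implies (H) with any $\delta<\min\{\epsilon,1\}$, since the integrand is then $O(\|\mathbf y\|^{-d-(\epsilon-\delta)})$.

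The weight of [8] is

$$w_f(\mathbf e,b)=\frac{(-1)^{(d-1)/2}}{2(2\pi)^{d-1}}\int_{H^-_{\mathbf e,b}}\Delta^{\frac{d+1}2}f(\mathbf y)\,d\mathbf y\qquad(d\text{ odd}),$$

$$w_f(\mathbf e,b)=\frac{(-1)^{(d-2)/2}}{(2\pi)^{d}}\int\Delta^{\frac{d+2}2}f(\mathbf y)\,\alpha(\mathbf e\cdot\mathbf y+b)\,d\mathbf y\qquad(d\text{ even}),$$

where $\alpha(t)=t-t\log|t|$ and $\alpha(0)=0$. The following statement contains Theorem 4.2 of [8].

**Theorem 4.1 (Representation Theorem)** *Suppose that $f$ is of controlled decay or, more generally, satisfies* (H). *Then $w_f$ is finite and continuous, and for every $\mathbf x\in\mathbb R^d$*

$$f(\mathbf x)=\int_{S^{d-1}\times\mathbb R}w_f(\mathbf e,b)\,\vartheta(\mathbf e\cdot\mathbf x+b)\,d\mathbf e\,db. \tag{4.1}$$

*For odd $d$ this is a Lebesgue integral. For even $d$ it is the limit, as $K\to\infty$, of the integrals over $S^{d-1}\times(-\infty,K]$.*

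Proposition 8.1 will show that (4.1) is a Lebesgue integral for even $d$ as well.

The two weights can be written as one. Put $g=Lf$ and

$$B(t)=\begin{cases}\pi\min\{t,0\},& d\text{ odd},\\[2pt] \tfrac12t^2\log|t|-\tfrac34t^2,& d\text{ even},\end{cases}\qquad B(0)=0.$$

The function $B$ is locally Lipschitz. For $t\neq0$ its derivative is $\pi\vartheta(-t)$ when $d$ is odd and $-\alpha(t)$ when $d$ is even. Since $\Delta^{k/2}f=(-1)^{k/2}g$, both definitions read

$$w_f(\mathbf e,b)=-(2\pi)^{-d}\int g(\mathbf y)\,B'(\mathbf e\cdot\mathbf y+b)\,d\mathbf y. \tag{4.2}$$

## 5 The one-dimensional case

This case is not needed later, but it shows the shape of the argument. If $d=1$ and $f$ is of controlled decay, then $w_f(1,b)=\frac12f'(-b)$ and $w_f(-1,b)=-\frac12f'(b)$. For $K\ge|x|$, the integral over $S^0\times(-\infty,K]$ is therefore

$$\frac12\int_{-x}^Kf'(-b)\,db-\frac12\int_x^Kf'(b)\,db=f(x)-\frac{f(K)+f(-K)}2 .$$

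The lower endpoints produce $f(x)$, and the upper endpoint produces an error that tends to $0$. The same will happen in every dimension once we have a suitable primitive of $w_f$.

## 6 Preliminary lemmas

In this section $f$ satisfies (H) and $g=Lf$. In particular, $f$ is bounded.

**Lemma 6.1** *For every polynomial $p$ of degree at most $n$, we have $\int g(\mathbf y)p(\mathbf y)\,d\mathbf y=0$.*

*Proof.* We may assume that $p$ is homogeneous of degree $j\le n$. Choose $\chi\in C_c^\infty(\mathbb R^d)$ with $\chi(0)=1$. Integration by parts and the substitution $\mathbf y=R\mathbf z$ give

$$\int g(\mathbf y)\,p(\mathbf y)\chi(\mathbf y/R)\,d\mathbf y=R^{\,j-n}\int f(R\mathbf z)\,L(p\chi)(\mathbf z)\,d\mathbf z ,$$

because $j-k+d=j-n$. Let $R\to\infty$ and apply dominated convergence. The left side tends to $\int gp$. The right side tends to $0$, since $j\le n$ and $f(R\mathbf z)\to0$ for $\mathbf z\ne0$. $\square$

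**Lemma 6.2** *The function $F(\xi)=\hat g(\xi)\|\xi\|^{-k}$ is integrable, and for every $\mathbf x$*

$$f(\mathbf x)=(2\pi)^{-d}\int F(\xi)e^{i\xi\cdot\mathbf x}\,d\xi. \tag{6.1}$$

*Proof.* By Lemma 6.1, we may subtract from $e^{-i\xi\cdot\mathbf y}$ its Taylor polynomial of degree $n$ in the integral defining $\hat g$. Then (3.1) gives $|\hat g(\xi)|\le2M\|\xi\|^{n+\delta}$. Also $|\hat g|\le M$. Hence $|F(\xi)|\le2M\min\{\|\xi\|^{\delta-d},\|\xi\|^{-d-n}\}$, which is integrable.

Let $u(\mathbf x)$ be the right side of (6.1). It is continuous and tends to $0$ at infinity. For $\eta\in C_c^\infty(\mathbb R^d)$ we have $\widehat{L\eta}=\|\xi\|^k\hat\eta$. Fubini's theorem, Fourier inversion and integration by parts give, in turn,

$$(u*L\eta)(\mathbf x)=(2\pi)^{-d}\int\hat g(\xi)\hat\eta(\xi)e^{i\xi\cdot\mathbf x}\,d\xi=(g*\eta)(\mathbf x)=(f*L\eta)(\mathbf x).$$

Thus the smooth function $h=(f-u)*\eta$ satisfies $\Delta^{k/2}h=0$, and $h$ and all its derivatives tend to $0$ at infinity. The maximum principle, applied successively to $\Delta^{k/2-1}h,\dots,h$, gives $h=0$. Since $\eta$ was arbitrary, $f=u$. $\square$

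**Lemma 6.3** *For all $\mathbf e\in S^{d-1}$ and $b\in\mathbb R$,*

$$U(\mathbf e,b):=\int g(\mathbf y)B(\mathbf e\cdot\mathbf y+b)\,d\mathbf y=\operatorname{Re}\int_0^\infty F(r\mathbf e)\,e^{-irb}\,r^{d-1}\,dr. \tag{6.2}$$

*Proof.* Both integrals converge absolutely, by (H) and the bound on $F$ just proved. Write $t=\mathbf e\cdot\mathbf y+b$. For $r>0$ put

$$q_r(t)=\begin{cases}1-\tfrac12r^2t^2,&\text{if }n=2\text{ and }r<1,\\ 1,&\text{otherwise.}\end{cases}$$

This is a polynomial in $\mathbf y$ of degree at most $n$. By Lemma 6.1, the right side of (6.2) therefore equals

$$\int_0^\infty\int g(\mathbf y)\,\frac{\cos rt-q_r(t)}{r^{n+1}}\,d\mathbf y\,dr .$$

The numerator has absolute value at most $2|rt|^{n+\delta}$ for $r<1$, by (3.1), and at most $2$ for $r\ge1$. So (H) allows us to integrate first in $r$. For $t\ne0$, the substitution $s=r|t|$ turns that integral into

$$|t|\int_0^\infty\frac{\cos s-1}{s^2}\,ds=-\frac\pi2|t|\qquad(n=1),$$

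$$t^2\int_0^\infty\frac{\cos s-1+\frac12s^2\,\mathbf 1_{\{s<|t|\}}}{s^3}\,ds=t^2\Big(c+\frac12\log|t|\Big)\qquad(n=2),$$

where $c$ is the value of the last integral at $|t|=1$. These expressions are $B(t)-\frac\pi2t$ and $B(t)+(c+\frac34)t^2$, respectively. By Lemma 6.1, the polynomial terms vanish on integration against $g$. $\square$

## 7 Proof of the Representation Theorem

*Proof.* The derivative $B'$ is continuous away from $0$ and satisfies $|B'(t)|\le C(1+|t|)^n$. Since hyperplanes have measure zero, (4.2), (H) and dominated convergence show that $w_f$ is finite and continuous. The same bound allows us to integrate (4.2) over a bounded interval of biases by Fubini's theorem:

$$\int_{b_1}^{b_2}w_f(\mathbf e,b)\,db=(2\pi)^{-d}\big(U(\mathbf e,b_1)-U(\mathbf e,b_2)\big).$$

Fix $\mathbf x$ and let $K\ge\|\mathbf x\|$. By Lemma 6.3, polar coordinates $\xi=r\mathbf e$, and Lemma 6.2,

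$$\begin{aligned}
\int_{S^{d-1}\times(-\infty,K]}w_f(\mathbf e,b)\,\vartheta(\mathbf e\cdot\mathbf x+b)\,d\mathbf e\,db
&=(2\pi)^{-d}\int_{S^{d-1}}\big(U(\mathbf e,-\mathbf e\cdot\mathbf x)-U(\mathbf e,K)\big)\,d\mathbf e\\
&=(2\pi)^{-d}\operatorname{Re}\int F(\xi)\big(e^{i\xi\cdot\mathbf x}-e^{-iK\|\xi\|}\big)\,d\xi\\
&=f(\mathbf x)-E(K),
\end{aligned} \tag{7.1}$$

where

$$E(K)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty e^{-iKr}\Big(r^{d-1}\int_{S^{d-1}}F(r\mathbf e)\,d\mathbf e\Big)dr .$$

The function in large parentheses is integrable because $F$ is. By the Riemann–Lebesgue lemma, $E(K)\to0$ as $K\to\infty$. This proves (4.1) as a limit, for every $d$.

It remains to check absolute convergence when $d$ is odd. In that case $B'(\mathbf e\cdot\mathbf y+b)\,\vartheta(\mathbf e\cdot\mathbf x+b)$ is at most $\pi$ and vanishes unless $-\mathbf e\cdot\mathbf x\le b\le-\mathbf e\cdot\mathbf y$. Hence, uniformly in $\mathbf e$,

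$$\int_{\mathbb R}|w_f(\mathbf e,b)|\,\vartheta(\mathbf e\cdot\mathbf x+b)\,db\le\pi(2\pi)^{-d}\int|g(\mathbf y)|\,\|\mathbf x-\mathbf y\|\,d\mathbf y<\infty. \qquad\square$$

## 8 A refinement and related results

Integrability of $w_f$, for $f$ of controlled decay, is remarked on in Section 9 of [8]. Lemma 6.1 gives a short proof with a quantitative bound.

**Proposition 8.1** *If $f$ satisfies* (H), *then*

$$|w_f(\mathbf e,b)|\le CM(1+|b|)^{-1-\delta},$$

*where $C$ depends only on $d$ and $\delta$. Consequently $w_f$ is integrable, and* (4.1) *is a Lebesgue integral in every dimension.*

*Proof.* For $|b|\le1$, use (4.2) and $|B'(t)|\le C(1+|t|)^n$. For $|b|>1$, by (4.2) and Lemma 6.1 it suffices to find a polynomial $p_b$ of degree at most $n$ such that

$$|B'(b+t)-p_b(t)|\le C|t|^{n+\delta}|b|^{-1-\delta}\qquad(t\ne-b).$$

If $d$ is odd, take the constant $p_b=B'(b)$. The difference is at most $\pi$ and vanishes for $|t|<|b|$.

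If $d$ is even, let $\rho(s)=(1+s)\log|1+s|-s-\frac12s^2$. This function extends continuously to $s=-1$, is $O(|s|^3)$ at $0$, and is $O(s^2)$ at infinity. Therefore $|\rho(s)|\le C|s|^{2+\delta}$. The identity

$$B'(b+t)=b\,\rho(t/b)+\Big[(b+t)(\log|b|-1)+t+\frac{t^2}{2b}\Big]$$

shows that the bracket serves as $p_b$. $\square$

The closest earlier work is [8], which supplies the theorem, the weight and the class of functions. Up to a constant factor and a linear term, the two forms of $B$ are the profiles $|t|$ and $\beta(t)$ that are used there to decompose Green's functions. We use them differently, and no result of [8] is assumed. Petrosyan, Dereventsov and Webster [10] deduce a representation by rectified linear units from [8], rather than reproving it.

Fourier inversion in polar coordinates is the classical route to inversion of the Radon transform [5]. For neural networks, Fourier representations go back at least to Barron [1], and they are developed into a general method by Sonoda, Ishikawa and Ikeda [12]. Nearest in method to Section 7 is He and Tian [4, Proposition 2.1], who also identify a primitive of the weight in the bias variable and then apply Fourier inversion. In the Heaviside case, their proposition represents compactly supported functions in the Sobolev space $H^{(d+1)/2}(\mathbb R^d)$, $d\geq2$, up to an additive constant. It asks for less smoothness than Theorem 4.1, but does not cover slowly decaying functions.

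Subtracting a Taylor polynomial, as in Lemma 6.3, is the usual regularization of power singularities (see Gel'fand and Shilov [3]). The cutoff in Lemma 6.1 and the Liouville argument in Lemma 6.2 are also standard devices. The contribution here is their combination, which handles the weight of [8] directly on the whole class of controlled decay. We know of no proof for that class other than the one in [8].

## 9 Discussion

The vanishing moments in Lemma 6.1 account for most of the saving. They make $F$ integrable, which replaces the construction of Green's functions and the estimates of boundary integrals. They also absorb the polynomial terms in Lemma 6.3, so the constant $c$ never has to be evaluated. No auxiliary weight or singular integral appears, and the passage $K\to\infty$ is a single use of the Riemann–Lebesgue lemma. Decay of the derivatives of orders $1,\dots,k-1$ is never assumed in (H).

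Identity (7.1) also identifies the truncation error. Since $F(-\xi)=\overline{F(\xi)}$,

$$E(K)=(2\pi)^{-d}\int F(\xi)\cos(K\|\xi\|)\,d\xi .$$

This is the value, at the origin and at time $K$, of the Fourier solution of the wave equation with initial displacement $f$ and zero initial velocity. The error term in Section 5 is d'Alembert's formula for it. The connection between plane wave decompositions and the wave equation is classical [5].

We have not revisited the alternative formulas for $w_f$ in Section 8 of [8], and we do not know whether (H) can be assumed with $\delta=0$ in every dimension.
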